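# Graph-Optimal Regret for Posterior Sampling in Directed Acyclic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Directed Acyclic Markov Decision Process (DAMDP), the nodes of a layered graph share a few transition and reward tables. Robert, Faisal and Pike-Burke (2025) bound the Bayesian regret of their posterior sampling algorithm, PSGRL, by a quantity that grows with the square root of the number of nodes sharing a table. For the same algorithm and any prior, we remove this factor from the transition term and obtain a further reduction that depends on the graph. The governing quantity is the *reach* $\Gamma=\max_S w(D(S))^2/|S|$, where $w(D(S))$ is the reward available downstream of a set $S$ of nodes. On every planar graph of bounded degree, with fixed atomic spaces and known rewards, the worst-case regret over $K$ episodes is $\sqrt{\Gamma K}$ plus the cost of one episode, up to logarithms, and no algorithm does better. On a wide grid with $N$ columns, we improve the earlier transition term by a factor of $N$ and prove that the new rate is optimal in all parameters.

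## 1 Introduction

A wind farm contains many copies of one turbine. Robert et al. (2025) introduced DAMDPs to describe such systems. Their Theorem 5.1 bounds the Bayesian regret of PSGRL by

$$\tilde O\Big(\sum_j H\sqrt{XY_jm_r^jK}+\sum_i H\sqrt{(X\bar Y)^{d_i}m_\tau^iXK}\Big).\tag{1}$$

Here $H$ is the depth of the graph, $X$ and $Y_j\le\bar Y$ are the sizes of the atomic state and action spaces, and $d_i$ is an in-degree. The numbers $m_r^j$ and $m_\tau^i$ count the nodes that share a reward table or a transition table.

Bound (1) worsens as copies are added, although each copy supplies more data. Whether copies help should depend on the graph. If one random outcome can affect the whole system, additional nodes may merely repeat it. If influence stays local, each episode contains many separate experiments. The difficulty is that the policy observes an entire layer, so it can correlate nodes that the graph keeps apart.

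**Contribution:** We bound the variance of the optimal return in terms of the graph alone (Theorem 4.1). This gives a regret bound for PSGRL that strengthens (1) without further assumptions (Theorem 5.1). We prove a lower bound on each individual graph (Theorem 6.1), which matches on planar graphs and lattices of bounded degree (Corollary 6.2). On the grid we also match the dependence on the atomic spaces (Theorem 6.3).

For a grid of width $N\ge H$, with $Y$ atomic actions and layer rewards in $[0,1]$, the leading transition terms compare as follows, omitting logarithms.

| Result | Regret |
|---|---|
| Robert et al. (2025) | $\sqrt{X^3Y^2H^3K\cdot N}$ |
| Chen et al. (2021), treating the grid as a factored MDP | $\sqrt{X^2Y^2H^2K\cdot N}$ |
| Theorem 5.1, matched by Theorem 6.3 | $\sqrt{X^3Y^2H^3K/N}$ |

## 2 Background

### 2.1 Layered graphs

Let $G$ have $n$ nodes, divided into layers $\mathcal V_1,\dots,\mathcal V_H$ with $H\ge2$. Edges lead from one layer to the next. Every node of $\mathcal V_+=\mathcal V_2\cup\dots\cup\mathcal V_H$ has a parent. We do not require a unique root or leaf.

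The *cone* $D(S)$ of a set $S$ consists of $S$ and all its descendants. Connectivity and planarity refer to the underlying undirected graph.

### 2.2 Hellinger distance

For distributions on a finite set, let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Then $h$ is a metric and $h^2\le\mathrm{KL}$. If $\hat p$ is the empirical law of $m$ independent draws from a law $p$ on $X$ points, the method of types (Cover & Thomas, 2006, Theorem 11.2.1) therefore gives

$$\mathbb P\big(m\,h^2(\hat p,p)>\beta\big)\le(m+1)^Xe^{-\beta}.\tag{2}$$

## 3 Directed Acyclic Markov Decision Processes

We use the model of Robert et al. (2025). Node $v$ has a state $x_v\in\mathcal X$ and an action $y_v\in\mathcal Y_{j(v)}$. First-layer states are drawn independently from fixed laws $\rho_v$. At time $t$ the learner sees the vector $s_t$ of states in layer $t$ and chooses the vector $a_t$ of actions.

**Transitions:** Given the past, the states of a layer are independent, and $x_v\sim p^{i(v)}(\cdot\mid z_v)$. The context $z_v$ lists the states and actions of the parents of $v$. The class $i(v)$ is determined by the number of parents and their action spaces. A *transition row* is a class together with a context. The number of rows is $C\le\sum_i(X\bar Y)^{d_i}$.

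**Rewards:** Node $v$ yields the mean reward $r^{j(v)}(x_v,y_v)$, observed with i.i.d. $\sigma$-sub-Gaussian noise. There are $Z=\sum_jXY_j$ *reward rows*. We describe the scale of the rewards by two bounds:

- The sum of all mean rewards lies in $[0,W]$ for every assignment of states and actions.
- For each class, $\max r^j-\min r^j\le w^j$.

Write $w_v=w^{j(v)}$, $w(S)=\sum_{v\in S}w_v$ and $W_+=\min\{W,w(\mathcal V_+)\}$.

Robert et al. take $\sigma=1$ and layer rewards in $[0,1]$, so $W=H$. A layer reward is a sum of functions of separate coordinates, so their ranges add up to at most one. In their setting we may therefore take $w^j=1/N_j$, where $N_j$ is the largest number of class-$j$ nodes in one layer.

### 3.1 Learning in a DAMDP

The true model $M^*$ is drawn from a prior $f$, which may correlate the tables arbitrarily. An algorithm $\mathfrak A$ plays a policy $\mu_k$ in episode $k$. Writing $V^M_\mu$ for the expected return of $\mu$ in $M$, its Bayesian regret is

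$$\mathrm{BR}(K,\mathfrak A)=\sum_{k=1}^K\mathbb E\Big[\max_\mu V^{M^*}_\mu-V^{M^*}_{\mu_k}\Big].$$

### 3.2 Graph parameters

**Definition 3.1** (Reach and partition cost). Let

$$\Gamma=\max_{\emptyset\ne S\subseteq\mathcal V_+}\frac{w(D(S))^2}{|S|},\qquad \Lambda=\min_{\mathcal P}\sum_{B\in\mathcal P}w(D(B))^2,$$

where $\mathcal P$ ranges over the partitions of $\mathcal V_+$.

**Definition 3.2** (Doubling). For $v\in\mathcal V_+$, let $B(v)$ be the set of $u\in\mathcal V_+$ with $D(u)\cap D(v)\ne\emptyset$ and $w(D(u))\le w(D(v))$. The graph is *$\kappa$-doubling* if $w(D(B(v)))\le\kappa\,w(D(v))$ for every such $v$.

**Wind farm grid:** Each layer is a copy of $\mathbb Z_N$, with $N\ge H$ and $w_v=1/N$. The node in column $j$ has a left parent in column $j-1$ and a right parent in column $j$. With a single action space, $C=X^2Y^2$. Divide the columns into $\lfloor N/H\rfloor$ intervals of length at most $2H$. Each interval's cone occupies at most $3H$ columns, so

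$$\Lambda\le (N/H)(3H^2/N)^2=9H^3/N.\tag{3}$$

**Lattices:** Let each layer be $\mathbb Z_N^p$, with equal weights and parents at $\ell_\infty$-distance at most one. If $v$ lies in layer $H-l$, then $|D(B(v))|\le(l+1)\min\{N,6l+1\}^p$ and $|D(v)|\ge\frac{l+1}2\min\{N,l+1\}^p$. These graphs are $(2\cdot6^p)$-doubling.

## 4 The Variance of Optimal Control on Graphs

For a model $M$, let $\mu^M$ be the optimal policy given by backward induction with a fixed tie-breaking rule. Let $F$ be the sum of the mean rewards along an episode. Define

$$\nu(M)=\mathbb E\big[\operatorname{Var}(F\mid s_1)\big],$$

where the episode is generated by $\mu^M$ in $M$.

**Theorem 4.1.** *Every DAMDP satisfies the following.*

1. *$\nu(M)\le\min\{W^2,\Lambda\}$.*
2. *If $G$ is $\kappa$-doubling, then $\nu(M)\le\kappa^2\,\Gamma\,(1+\log n)$.*
3. *If $G$ is planar, then $\nu(M)=O(\Gamma\log^4(2n))$, with a universal constant.*

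The proof is in Appendix A. Optimality of the policy is essential. On any graph, an arbitrary policy could watch one fair coin in layer 2 and then play a rewarding action everywhere or nowhere. Its variance would be of order $w(\mathcal V_+)^2$.

The proof compares the optimal value with the optimal values of problems from which cones have been deleted. For planar graphs, we delete cones that disconnect the graph and then recurse. Appendix B shows that sufficiently light separating cones always exist.

## 5 Posterior Sampling on Graphs

### 5.1 The algorithm

PSGRL is unchanged. Before episode $k$, it draws $M_k$ from the posterior and plays $\mu_k=\mu^{M_k}$. It does not use $w$, $\Gamma$ or $\Lambda$.

### 5.2 Upper bound on the Bayesian regret

**Theorem 5.1.** *Let $L=\log(2nK(C+Z))$. For every prior and every $K\ge1$,*

$$\mathrm{BR}(K,\mathrm{PSGRL})=O\Big(L\sqrt{\bar\nu\,CXK}+L^2W_+CX\Big)+O\Big(\sigma\sum_j\sqrt{LXY_jm_r^jK}+LWZ\Big),\tag{4}$$

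*where $\bar\nu=\mathbb E\,\nu(M^*)$ and the constants are universal. The second group of terms is absent when the mean rewards are known. Moreover, $\bar\nu\le\min\{W^2,\Lambda\}$ on every graph, $\bar\nu=\tilde O(\kappa^2\Gamma)$ on $\kappa$-doubling graphs, and $\bar\nu=\tilde O(\Gamma)$ on planar graphs.*

The proof is in Appendix C. To compare with (1), take $W=H$ and $\sigma=1$. The regret is at most $HK$, and $\min\{HK,Ha\}\le H\sqrt{aK}$. Even the crude estimate $\bar\nu\le H^2$ thus gives, for all graphs and all $K$,

$$\mathrm{BR}(K,\mathrm{PSGRL})=\tilde O\Big(H\sqrt{(CX+Z)K}+\sum_j\sqrt{XY_jm_r^jK}\Big).\tag{5}$$

This implies (1). The multiplicities $m_\tau^i$ have disappeared, and the factor $H\sqrt{m_r^j}$ has become $H+\sqrt{m_r^j}$.

### 5.3 Where the gain comes from

A row used $m$ times per episode contributes $m$ errors, but its squared error falls $m$ times faster. Squared Hellinger errors add along a trajectory, so these effects cancel. This explains (5).

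The further gain comes from Theorem 4.1. The policy played is optimal for the sampled model, so its return in that model has small variance. Its mean is therefore insensitive to small changes in the trajectory law.

On the grid, (3) and (4) give the leading transition term $\sqrt{X^3Y^2H^3K/N}$. The leading reward term is $\sigma\sqrt{XYHNK}$. It also decreases with $N$ when the noise is on the scale of one node's reward, $\sigma=1/N$. It still grows with $N$ if every node has unit noise.

## 6 Lower Bounds

Both results below use known rewards and are proved in Appendix D.

### 6.1 Arbitrary graphs

**Theorem 6.1.** *Fix a graph, its action spaces and its weights. Suppose that $X\ge4$, every $Y_j\ge2$, and first-layer nodes have at most $d$ children. For every $K\ge1$, there are initial laws, known rewards with values in $[0,w_v]$, and a prior such that every algorithm satisfies*

$$\mathrm{BR}(K,\mathfrak A)\ge\max\Big\{\tfrac12w(\mathcal V_+),\ \tfrac1{10}\sqrt{\Gamma K/d}\Big\}.$$

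When the degrees and atomic spaces are fixed, $C$ is bounded. Theorems 5.1 and 6.1 then determine the regret graph by graph.

**Corollary 6.2.** *Fix $X\ge4$, finitely many action spaces of size at least two, and a bound on the degrees. Let $G$ be planar, or $\kappa$-doubling with $\kappa$ fixed. Take the worst case over initial laws, known rewards in $[0,w_v]$, and priors. For every $K\ge1$, both the regret of PSGRL and the least regret of any algorithm equal*

$$\tilde\Theta\big(w(\mathcal V_+)+\sqrt{\Gamma K}\big),$$

*where the notation hides constants and powers of $\log(2nK)$.*

For example, take a complete binary tree with unit weights and $H\ge3$. If the edges point away from the root, then $\Gamma=\Theta(n^2)$ and the regret is $\tilde\Theta(n\sqrt K)$. If they point towards the root, then $(n-1)/2\le\Gamma\le nH$ and the regret is $\tilde\Theta(n+\sqrt{nK})$. After rescaling the rewards, (1) gives $\tilde O(n^{3/2}\sqrt K)$ in both cases.

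### 6.2 The wind farm grid

**Theorem 6.3.** *Consider the grid with $N\ge H\ge X\ge13$, $2\le Y\le X$ and $K\ge X^3Y^2N/H$. With known rewards, PSGRL has regret $\tilde O(\sqrt{X^3Y^2H^3K/N})$ under every prior. There are initial laws, known rewards in $[0,1/N]$, and a prior under which every algorithm has regret $\Omega(\sqrt{X^3Y^2H^3K/N})$.*

In particular, the factor $\sqrt X$ that accompanies $\sqrt C$ in (4) cannot be removed in general.

## 7 Related work

The closest work is Robert et al. (2025), to whom the model and algorithm are due. Their analysis and ours both start from the posterior sampling identity of Osband et al. (2013). Goo & Hong (2026) prove that posterior sampling is minimax optimal in leading order for time-inhomogeneous tabular and linear mixture MDPs under arbitrary priors. Their tabular bound depends on the full state space, which here is exponential in the width.

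For factored MDPs, Tian et al. (2020) and Chen et al. (2021) sharpen the bounds of Osband & Van Roy (2014). They assign a separate table to each factor, and their transition terms grow with the number of factors. Regret that scales well with the number of identical subsystems is known in linear-quadratic control (Gagrani et al., 2020; Sudhakara et al., 2021). Qu et al. (2020) exploit locality in networked MDPs for localised policies, whereas our policies see the whole layer.

The reduction from regret to variance follows known ideas. Z. Wang et al. (2024) prove horizon-free, variance-dependent bounds for optimistic model-based learning through Hellinger distance. They use a mean-to-variance inequality of K. Wang et al. (2024), of which (9) below is a version. Lemma C.1 is a truncated form of the Hellinger chain rule in Foster et al. (2024). Telescoping squared values is standard (Azar et al., 2017), and splitting variance across factors appears in Chen et al. (2021). The main new results here are the graph bounds of Theorem 4.1 and the lower bounds that match them.

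Our separator proof adapts the extremal-cycle proof of the Lipton–Tarjan theorem by Alon, Seymour & Thomas (1994). Separators controlled by a Euclidean norm appear in Gazit & Miller (1990), and separators assembled from paths inside clusters appear in Marx & Pilipczuk (2015). Our clusters come from the greedy selection in Vitali's covering lemma.

## 8 Conclusion

On planar and doubling graphs of bounded degree, the reach determines the cost of learning shared dynamics, and PSGRL attains that cost up to logarithms.

Some questions remain. For other graphs, our upper bound uses $\Lambda$ and our lower bound uses $\Gamma$, and we do not close that gap. Corollary 6.2 treats the atomic spaces as constants. Their exponents in (4) are optimal on the grid, but on a chain (4) exceeds the tabular rate of Azar et al. (2017) by $\sqrt X$. Finally, our lower bounds do not address the cost of learning rewards.

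## A Proof of Theorem 4.1

Fix $M$ and $s_1$. All expectations in this appendix are under $\mu^M$, conditional on $s_1$. The bound $W^2$ is immediate. For the others, subtract constants from the rewards so that the reward at $v$ lies in $[0,w_v]$. This changes neither the policy nor the variance.

### A.1 Deleting cones

Call $U\subseteq\mathcal V_+$ *closed* if every parent in $\mathcal V_+$ of a node of $U$ also lies in $U$. Deleting a cone from a closed set leaves a closed set. The connected components of a closed set are closed.

For closed $U$ and $2\le t\le H$, let $V_t^U$ and $Q_t^U$ be the optimal value functions when all rewards outside $U$ are set to zero. Put $V_{H+1}^U=0$. The action space of a layer is a product, and the law of the next states in $U$ depends only on the current coordinates in $U$. Backward induction therefore gives three facts.

- **(a)** $V_t^U$ and $Q_t^U$ depend only on the coordinates in $U\cap\mathcal V_t$.
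- **(b)** Both functions are additive over disjoint closed sets.
- **(c)** If $U'\subseteq U$, then $V_t^U-V_t^{U'}$ lies between zero and the weight of the part of $U\setminus U'$ in layers $t,\dots,H$.

For $2\le t\le H+1$, let $J_t^U$ be $V_t^U(s_t)$ plus the mean rewards collected in $U$ before layer $t$. Let $\bar J_t^U=\mathbb E[J_t^U\mid s_1,\dots,s_{t-1}]$. For $2\le t\le H$, define

$$\xi_t^U=J_t^U-\bar J_t^U,\qquad g_t^U=V_t^U(s_t)-Q_t^U(s_t,a_t)\ge0 .$$

Then $\bar J_{t+1}^U=J_t^U-g_t^U$. Write $\|\xi\|^2=\sum_{t=2}^H\mathbb E\,\xi_t^2$ and $\gamma(U)=\sum_{t=2}^H\mathbb E\,g_t^U$. By (b), $\xi^U$ and $\gamma(U)$ are additive over disjoint closed sets.

The policy is optimal for the whole problem, so $g_t^{\mathcal V_+}=0$ and $F-\mathbb EF=\sum_t\xi_t^{\mathcal V_+}$. Hence

$$\gamma(\mathcal V_+)=0,\qquad\operatorname{Var}(F\mid s_1)=\|\xi^{\mathcal V_+}\|^2.\tag{6}$$

**Lemma A.1.** *Let $U'\subseteq U$ be closed and let $a=w(U\setminus U')$. Then*

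$$\gamma(U')\le\gamma(U)+a,\qquad\|\xi^U-\xi^{U'}\|^2\le a^2+2a\gamma(U).$$

*Proof.* Put $\delta_t=J_t^U-J_t^{U'}$ and $\bar\delta_t=\bar J_t^U-\bar J_t^{U'}$. By (c), both lie in $[0,a]$. Also $\bar\delta_{t+1}-\delta_t=g_t^{U'}-g_t^U$. Taking expectations and summing gives $\gamma(U')-\gamma(U)=\mathbb E[\bar\delta_{H+1}-\bar\delta_2]\le a$. Next,

$$\|\xi^U-\xi^{U'}\|^2=\sum_{t=2}^H\mathbb E[\delta_t^2-\bar\delta_t^2]=\mathbb E[\bar\delta_{H+1}^2-\bar\delta_2^2]+\sum_{t=2}^H\mathbb E[\delta_t^2-\bar\delta_{t+1}^2].$$

The first term is at most $a^2$. In the sum, $\delta_t^2-\bar\delta_{t+1}^2=(\delta_t+\bar\delta_{t+1})(g_t^U-g_t^{U'})\le2ag_t^U$. ∎

### A.2 Arbitrary graphs

Reveal the states one node at a time, layer by layer. For $v\in\mathcal V_t$, let $\xi_v^U$ be the change in the conditional expectation of $J_t^U$ when $x_v$ is revealed. These martingale differences sum over $\mathcal V_t$ to $\xi_t^U$. By (a) and conditional independence within a layer, $\xi_v^U=0$ whenever $v\notin U$.

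Given $B\subseteq\mathcal V_+$, put $U=\mathcal V_+\setminus D(B)$. Orthogonality, Lemma A.1 and (6) give

$$\sum_{v\in B}\mathbb E(\xi_v^{\mathcal V_+})^2=\sum_{v\in B}\mathbb E(\xi_v^{\mathcal V_+}-\xi_v^U)^2\le\|\xi^{\mathcal V_+}-\xi^U\|^2\le w(D(B))^2.$$

Summing over the parts of a partition proves part 1.

### A.3 Doubling graphs

**Lemma A.2.** *If nonempty sets $E_i\subseteq D(v_i)$, with $v_i\in\mathcal V_+$, are pairwise disjoint, then $\sum_iw(E_i)^2\le\Gamma(1+\log n)$.*

*Proof.* There are at most $n$ sets. Order them by decreasing weight. The cone of $\{v_1,\dots,v_i\}$ weighs at least $i\,w(E_i)$, so $w(E_i)^2\le\Gamma/i$. Sum over $i$. ∎

For a closed set $R$, write $D_R(S)=D(S)\cap R$. Every directed path between two nodes of $R$ stays in $R$.

**Lemma A.3.** *A nonempty closed set $R$ can be partitioned into clusters $B_i$, with centres $v_i\in B_i$ and spanning trees $T_i$ made of edges of $G$, such that the following hold with $c_i=w(D_R(v_i))$.*

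1. *The sets $D_R(v_i)$ are pairwise disjoint.*
2. *For $u\in B_i$, the set $D_R(u)$ meets $D_R(v_i)$ and weighs at most $c_i$.*
3. *Every path $\pi$ in $T_i$ satisfies $w(D_R(\pi))\le3c_i$.*

*Proof.* Among the unassigned nodes, choose $v_i$ maximising $w(D_R(v_i))$. Let $B_i$ consist of the unassigned nodes $u$ for which $D_R(u)$ meets $D_R(v_i)$, and repeat. Properties 1 and 2 follow.

At every stage, the descendants in $R$ of an unassigned node are unassigned. Thus $B_i$ contains $D_R(v_i)$ and every directed path from $B_i$ to $D_R(v_i)$. Start $T_i$ with a directed spanning tree of $D_R(v_i)$ rooted at $v_i$. For each other $u\in B_i$, add the first edge of a shortest directed path from $u$ to $D_R(v_i)$.

The tree path from $u$ to $v_i$ lies in $D_R(\{u,v_i\})$. A tree path with ends $u,u'$ therefore has its cone in $R$ contained in $D_R(\{u,u',v_i\})$, which weighs at most $3c_i$. ∎

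Take $R=\mathcal V_+$. Then $B_i\subseteq B(v_i)$, so $\Lambda\le\kappa^2\sum_ic_i^2\le\kappa^2\Gamma(1+\log n)$. This proves part 2.

### A.4 Planar graphs

Let $s(R)=(\sum_ic_i^2)^{1/2}$ for the clusters of Lemma A.3. Appendix B proves the following.

**Lemma A.4** (Cone separator). *If $G$ is planar and $R$ is nonempty and closed, there is $S\subseteq R$ such that $w(D_R(S))\le90\,s(R)$ and every component of $R\setminus D_R(S)$ has at most $2|R|/3$ nodes.*

Start with $U_0=\mathcal V_+$. For each component $R$ of $U_l$, take the set $S$ given by Lemma A.4, and put $R^-=R\setminus D_R(S)$ and $a_R=w(D_R(S))$. Let $U_{l+1}$ be the union of the sets $R^-$. Then $U_\ell=\emptyset$ for some $\ell\le1+\log_{3/2}n$.

With sums over the components of $U_l$, define

$$\alpha_l^2=\sum_Ra_R^2,\qquad\beta_l^2=\sum_R\gamma(R)^2.$$

The sets $D_R(v_i)$ are disjoint across all clusters of all these components. Lemma A.2 gives

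$$\alpha_l^2\le90^2\,\Gamma(1+\log n).\tag{7}$$

Since $\gamma$ is nonnegative and additive, Lemma A.1 gives

$$\beta_{l+1}^2\le\sum_R\gamma(R^-)^2\le\sum_R(\gamma(R)+a_R)^2\le(\beta_l+\alpha_l)^2.$$

By (6), $\beta_0=0$. Therefore $\beta_l\le\sum_{l'<l}\alpha_{l'}$.

For a fixed $t$, the variables $\xi_t^R-\xi_t^{R^-}$ of different components are independent and centred given the past, by (a). Using (b), Lemma A.1 and Cauchy–Schwarz,

$$\|\xi^{U_l}-\xi^{U_{l+1}}\|^2=\sum_R\|\xi^R-\xi^{R^-}\|^2\le\alpha_l^2+2\alpha_l\beta_l .$$

The right-hand sides sum to at most $(\sum_l\alpha_l)^2$. Since $\xi^\emptyset=0$, we conclude from (7) that

$$\|\xi^{\mathcal V_+}\|^2\le\ell\sum_{l<\ell}\|\xi^{U_l}-\xi^{U_{l+1}}\|^2\le90^2\,\ell^3\,\Gamma(1+\log n).$$

Together with (6), this proves part 3. ∎

## B Proof of Lemma A.4

We use the classical Hex lemma in the following form. Let four vertices divide the boundary cycle of a triangulated disc into arcs $I_1,\dots,I_4$, in cyclic order and including their endpoints. If a vertex set meets every path from $I_1$ to $I_3$, then it contains a path from $I_2$ to $I_4$.

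Write $s=s(R)$. If $s=0$ or $|R|\le3$, then $w(R)\le3s$ and we take $S=R$. Otherwise, add edges to the graph on $R$ until it is a simple triangulation of the sphere. Cones still refer to $G$.

**Lengths.** Put $c(u)=c_i$ for $u\in B_i$. Give the edges of the trees $T_i$ length zero. Give every other edge $uv$ length $c(u)+c(v)\le2s$.

Removing the non-tree edges from a cycle of length $\lambda$ leaves tree paths, possibly single vertices, which we call *segments*. The function $c$ is constant on each segment, and each segment meets two ends of removed edges. Therefore

$$\sum_{\text{segments}}c=\lambda/2.\tag{8}$$

By Lemma A.3, the cone in $R$ of the cycle weighs at most $3\lambda/2$. It suffices to find a cycle of length at most $60s$ with at most $2|R|/3$ vertices strictly on each side.

**An extremal cycle.** Consider closed discs that contain at least $|R|/3$ vertices and are bounded by a cycle of length at most $60s$. The complement of an open face is such a disc. Choose one, $\Delta$, with the fewest faces. Let $\mathcal C$ be its boundary and $\lambda$ the length of $\mathcal C$. At most $2|R|/3$ vertices lie outside $\Delta$. Suppose, for a contradiction, that more than $2|R|/3$ lie in its interior.

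A *cross-cut* is a path that joins two distinct vertices of $\mathcal C$ and otherwise runs in the interior of $\Delta$. It divides $\Delta$ into two discs with fewer faces. One of them contains at least $|R|/3$ vertices, so its boundary must be longer than $60s$. This has two consequences.

First, every cross-cut is longer than one of the two arcs of $\mathcal C$ joining its ends. Distances in $\Delta$ between vertices of $\mathcal C$ therefore equal distances along $\mathcal C$.

Second, $\lambda>56s$. Indeed, $\Delta$ is not a single face, so a face of $\Delta$ containing an edge of $\mathcal C$ supplies a cross-cut with at most two edges. That cross-cut has length at most $4s$.

We can thus divide $\mathcal C$ into four arcs $I_1,\dots,I_4$, each of length at least $\lambda/4-2s>12s$. Opposite arcs are at distance at least $12s$ in $\Delta$.

**Counting pieces.** Call the components of the forest formed by the vertices and tree edges in $\Delta$ *pieces*. A piece that avoids $\mathcal C$ is a whole tree $T_i$. A piece that meets $\mathcal C$ contains a segment. By (8) and $c\le s$,

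$$\sum_{\text{pieces}}c^2\le s^2+s\lambda/2\le31s^2 .$$

Let $g(u)$ be the distance in $\Delta$ from $I_1$ to $u$. It is constant on each piece. For $\rho\in[0,12s]$, the set

$$K_\rho=\{u\in\Delta:|g(u)-\rho|\le c(u)\}$$

is therefore a union of pieces. The intervals $[g(u)-c(u),g(u)+c(u)]$ of adjacent vertices intersect. Along a path from $I_1$ to $I_3$ they cover $[0,12s]$, so the path meets $K_\rho$.

By the Hex lemma, $K_\rho$ contains a path from $I_2$ to $I_4$. Shortcut it along tree edges so that it enters each piece at most once. Its length then shows that

$$12s\le2\sum_{\text{pieces in }K_\rho}c .$$

Each piece belongs to $K_\rho$ for a set of $\rho$ of measure at most $2c$. Integrating over $\rho$ gives $144s^2\le4\sum_{\text{pieces}}c^2\le124s^2$, a contradiction. ∎

## C Proof of Theorem 5.1

### C.1 A truncated chain rule

**Lemma C.1.** *Let $P,Q$ be laws of a finite-valued sequence $(x_1,\dots,x_n)$, with kernels $p_v,q_v$ for $x_v$ given its predecessors. Put $A_v=\sum_{u\le v}h^2(p_u,q_u)$. Then $h^2(P,Q)\le16\,\mathbb E_Q\min\{1,A_n\}$.*

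*Proof.* Work under $Q$. Let $\Phi_v=\prod_{u\le v}\sqrt{p_u(x_u)/q_u(x_u)}$, so that $h^2(P,Q)=2(1-\mathbb E\Phi_n)$. Let $\tau$ be the last index in $\{0,\dots,n\}$ with $A_\tau\le1$. Since $A_v$ is determined before $x_v$ is drawn, $\tau$ is a stopping time.

Put $e=2(1-\mathbb E\Phi_\tau)$. As $\Phi_v^2$ is a supermartingale, $\mathbb E(1-\Phi_\tau)^2\le e$.

Let $\Pi_v=\prod_{u\le v}(1-h^2(p_u,q_u)/2)$. The process $\Phi_v/\Pi_v$, stopped at $\tau$, is a martingale with mean one. Also $\Pi_\tau\ge1-A_\tau/2$, so $1/\Pi_\tau-1\le A_\tau$. Using $x\le2+(1-x)^2/4$ and $A_\tau\le1$,

$$e=2\,\mathbb E[\Phi_\tau(1/\Pi_\tau-1)]\le2\,\mathbb E[\Phi_\tau A_\tau]\le4\,\mathbb EA_\tau+e/2 .$$

Thus $e\le8\,\mathbb EA_\tau$. The same elementary inequality gives

$$\mathbb E\Phi_n\ge\mathbb E\Phi_\tau-\mathbb E[\Phi_\tau\mathbf 1_{\tau<n}]\ge1-\tfrac34e-2Q(\tau<n).$$

Hence $h^2(P,Q)\le12\,\mathbb EA_\tau+4Q(A_n>1)\le16\,\mathbb E\min\{1,A_n\}$. ∎

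### C.2 Decomposing the regret

Let $P_k$ and $P_k^*$ be the laws of the states under $\mu_k$ in $M_k$ and $M^*$. Let $F_k$ and $F_k^*$ be the corresponding total mean rewards, viewed as functions of the states. Given the history, $M_k$ and $M^*$ have the same law. Writing $PF$ for the mean of $F$ under $P$, this gives

$$\mathrm{BR}=\sum_k\mathbb E[(P_k-P_k^*)F_k]+\sum_k\mathbb E[P_k^*(F_k-F_k^*)].$$

Put $\phi=F_k-P_k[F_k\mid s_1]$. Then $|\phi|\le W_+$ and $P_k\phi^2=\nu(M_k)$. The two laws agree on $s_1$, so $(P_k-P_k^*)F_k=(P_k-P_k^*)\phi$. Apply the identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz. With $h_k=h(P_k,P_k^*)$, we obtain

$$(P_k-P_k^*)F_k\le2h_k\sqrt{\nu(M_k)}+W_+h_k^2.\tag{9}$$

### C.3 Transition errors

Let $N_k(z)$ count the uses of row $z$ before episode $k$, over all nodes. Conditional on $M^*$, we may generate the outcomes of each row from its own i.i.d. sequence.

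Set $\beta=X\log(nK+1)+\log(CnK^2)$. Call a model *plausible* at episode $k$ if $N_k(z)h^2(\hat p_z,p_z)\le\beta$ for every transition row already used. By (2) and a union bound over rows and sample sizes, $M^*$ is implausible with probability at most $1/K$. The set of plausible models is determined by the history, so the same holds for $M_k$.

Call episode $k$ *irregular* if $N_{k+1}(z)>2N_k(z)$ for some transition row. There are at most $C(1+\log_2(nK))$ such episodes.

Let $A^{(k)}$ be the sum, over the nodes of $\mathcal V_+$, of the squared Hellinger distance between the sampled and true rows used in episode $k$. If the episode is regular and both models are plausible, then

$$A^{(k)}\le4\beta\sum_{z:N_k(z)>0}\frac{N_{k+1}(z)-N_k(z)}{N_k(z)}\le4\beta\sum_{z:N_k(z)>0}\log_2\frac{N_{k+1}(z)}{N_k(z)}.$$

Here we used $x\le\log_2(1+x)$ on $[0,1]$.

Given the history and both models, the episode has law $P_k^*$. Lemma C.1 and telescoping yield

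$$\sum_k\mathbb Eh_k^2\le16\big[2+C(1+\log_2(nK))+4\beta C\log_2(nK)\big]=O(CXL^2).$$

Since $\mathbb E\nu(M_k)=\bar\nu$, summing (9) and applying Cauchy–Schwarz gives the first group of terms in (4).

### C.4 Reward errors

The second sum in the decomposition vanishes if the rewards are known. Otherwise, redefine irregularity using the reward rows. Call a model plausible if each used reward row is within $b/\sqrt{N_k(z)}$ of its empirical mean, where $b=\sigma\sqrt{2\log(2ZnK^2)}$.

By sub-Gaussian concentration, each model is again implausible with probability at most $1/K$. Episodes that are irregular or have an implausible model contribute at most $W[2+Z(1+\log_2(nK))]$ in expectation. In any other episode,

$$F_k-F_k^*\le2b\sum_{z:N_k(z)>0}\frac{N_{k+1}(z)-N_k(z)}{\sqrt{N_k(z)}}\le2(1+\sqrt2)\,b\sum_z\Big(\sqrt{N_{k+1}(z)}-\sqrt{N_k(z)}\Big).$$

Class $j$ has $XY_j$ rows and $m_r^jK$ observations. Telescoping and Cauchy–Schwarz bound the total by $2(1+\sqrt2)\,b\sum_j\sqrt{XY_jm_r^jK}$. This proves (4). The bounds on $\bar\nu$ follow from Theorem 4.1. ∎

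## D Proofs of the lower bounds

For $0\le\epsilon\le1/2$, the KL divergence between signs with means $\epsilon$ and $-\epsilon$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$.

### D.1 Proof of Theorem 6.1

Let $S$ attain the maximum defining $\Gamma$. Replacing its nodes by ancestors in layer 2 cannot increase $|S|$ or shrink $D(S)$, so assume $S\subseteq\mathcal V_2$. Mark one parent of each node of $S$. The set $S'$ of children of marked nodes contains $S$ and has at most $d|S|$ elements.

Use four states: blank, $\star$, $+$ and $-$. Marked nodes start in $\star$, and the other first-layer nodes start blank. Give the first action of each action space the sign $+1$ and all others the sign $-1$. Draw $\theta$ uniformly from $\{\pm1\}$.

A node consults the first non-blank parent in its context.

- If there is none, the node is blank.
- If that parent has state $\star$ and an action of sign $\eta$, the node draws a sign with mean $\epsilon\theta\eta$.
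- Otherwise the node copies that parent's state.

This rule depends only on the context, so it respects the sharing of tables. The reward at $v$ is $w_v\mathbf 1\{x_v=+\}$.

Every $u\in D(S')$ holds the sign drawn at a fixed node of $S'$, whose mean is controlled by a fixed marked node. Relative to optimal play, the expected loss at $u$ is $\epsilon w_u$ if that marked node's action has sign $-\theta$, and zero otherwise.

Take $\epsilon=(6d|S|K)^{-1/2}$. At most $d|S|K$ signs are drawn in total, so the laws of the data under the two values of $\theta$ have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every action therefore has the wrong sign with probability at least $1/4$, and

$$\mathrm{BR}\ge\tfrac14K\epsilon\,w(D(S))\ge\tfrac1{10}\sqrt{\Gamma K/d}.$$

Alternatively, mark the whole first layer and take $\epsilon=1$. The first episode then has expected regret $w(\mathcal V_+)/2$. Use whichever construction gives the larger bound. ∎

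### D.2 Proof of Theorem 6.3

By (3) and (4), PSGRL has regret $\tilde O(\sqrt{X^3Y^2H^3K/N}+HX^3Y^2)$. The first term dominates under the assumption on $K$.

For the lower bound, we make each strip of $H$ columns run a betting game. Let

$$q=\lfloor(X-3)/10\rfloor,\qquad Y'=\min\{Y,q\},\qquad B=\lfloor N/H\rfloor,\qquad m=q^3Y'^2.$$

Then $q\ge X/22$, $Y'\ge Y/22$ and $q+3\le H/2$. Draw $m$ independent uniform signs $\theta_{a,b,y,y',i}$, indexed by $a,b,i\in[q]$ and $y,y'\in[Y']$. Put $\epsilon=\sqrt{m/(6BK)}$, which is below $1/2$.

**States.** Use blank, wall and win; the symbols $\mathsf A_a$, $\mathsf B_b$, $\mathsf{ask}_y$ and $\mathsf{slot}_i$; and the symbols $\mathsf{new}(i,\zeta)$, $\mathsf{ball}(i,\zeta)$ and $\mathsf{bet}(i,\zeta)$ for $\zeta=\pm1$. There are at most $10q+3\le X$ of them. The reward is $1/N$ in state win and zero otherwise.

**First layer.** In each of $B$ disjoint strips, number the columns $0,\dots,H-1$. The strip begins with

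$$\mathsf{ask}_y,\ \mathsf A_a,\ \mathsf B_b,\ \mathsf{ask}_{y'},\ \mathsf{slot}_1,\dots,\mathsf{slot}_q,$$

where $a,b,y,y'$ are independent and uniform. All other first-layer nodes are blank.

**Transitions.** Let $(x_L,y_L)$ and $(x_R,y_R)$ be the states and actions of the left and right parents. Apply the first rule that fits, and output blank if none does.

1. If $x_L=\mathsf A_a$, $x_R=\mathsf B_b$ and $y_L,y_R\in[Y']$, output $\mathsf{new}(i,\zeta)$ with probability $(1+\epsilon\zeta\theta_{a,b,y_L,y_R,i})/(2q)$.
2. If $(x_L,x_R)=(\mathsf{ask}_y,\mathsf A_a)$ and $y_R\ne y$, or if $(x_L,x_R)=(\mathsf B_b,\mathsf{ask}_y)$ and $y_L\ne y$, output wall.
3. If $x_R=\mathsf{slot}_i$, output $\mathsf{bet}(i,+1)$ when $y_R=1$ and $\mathsf{bet}(i,-1)$ otherwise.
4. If $x_R=\mathsf{new}(i,\zeta)$ and $x_L$ is not wall, output $\mathsf{ball}(i,\zeta)$.
5. If $x_L=\mathsf{ball}(i,\zeta)$, output win when $x_R=\mathsf{bet}(i,\zeta)$, blank when $x_R$ is wall or $\mathsf{bet}(i,-\zeta)$, and $\mathsf{ball}(i,\zeta)$ otherwise.
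6. If either parent is win, output win.
7. If $x_R$ is wall or a bet, copy it.

**The game in one strip.** Only first-layer actions matter. The actions at the slots place bets $\eta_1,\dots,\eta_q$. Unless the actions at $\mathsf A_a$ and $\mathsf B_b$ equal the requested $y$ and $y'$, the ball is either never created or stopped by a wall, and the strip earns nothing.

If both requests are obeyed, a ball $(i,\zeta)$ appears in layer 3, column 2, and moves one column to the right per layer. It meets bet $i$ in layer $i+4$, column $i+3$. If $\eta_i=\zeta$, the state win fills the cone of that node. This cone stays inside the strip and earns

$$g_i=\frac1N\sum_{l=1}^{H-i-3}l\ \ge\ \frac{H^2}{8N}.$$

An obedient learner thus earns $\frac1{2q}\sum_ig_i(1+\epsilon\eta_i\theta_{a,b,y,y',i})$ in expectation. Whether or not the learner obeys, its regret in the strip is at least

$$\frac{\epsilon H^2}{8N}\cdot\frac1q\sum_{i=1}^q\mathbf 1\{\eta_i\ne\theta_{a,b,y,y',i}\}.\tag{10}$$

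**Information.** We apply Assouad's argument. Let $\mathbb P_\theta$ be the law of the history before a given episode, and let $\theta^e$ be $\theta$ with coordinate $e$ reversed. Rule 1 is used at most $BK$ times. Each use involves $q$ coordinates and contributes at most $3\epsilon^2/q$ to the divergence for each. Hence, for every $\theta$,

$$\frac1m\sum_e\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^e})\le\frac{3\epsilon^2BK}m=\frac12 .$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^e}$, averaged over $\theta$ and $e$, is at most $1/2$. Any randomised guesses of the coordinates from the history therefore have average error probability at least $1/4$.

The new first layer is independent of $\theta$ and the history, and the labels $(a,b,y,y')$ of each strip are uniform. So (10) has expectation at least $\epsilon H^2/(32N)$. Summing over strips and episodes, and using $B\ge N/(2H)$, gives

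$$\mathrm{BR}\ge\frac{H^2}{32N}\sqrt{\frac{mBK}6}=\Omega\Big(\sqrt{X^3Y^2H^3K/N}\Big).\qquad∎$$
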